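\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\inte}{int}

\title{Linear Conductances on Convex Sets: Physarum Dynamics and the Classification of Affine Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Physarum dynamics for linear programs, and its first extension to semi-definite programs by Gao, Kamkari, Karrenbauer, Mehlhorn and Sharifi, are driven by a conductance that is linear in the state. We determine all linear conductances that are positive semi-definite on a proper convex cone and tangent to its boundary, and we draw two conclusions.

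First, a Physarum dynamics with a linear conductance normalized by the cost stays inside the cone, from strictly feasible starts and for almost all right-hand sides, if and only if the cone is symmetric and the conductance is its Jordan multiplication. Under the same conditions it then converges to the optimal value.

Second, the diffusion matrices of affine processes obey the same two axioms. This lets us classify affine jump-diffusions with integrable large jumps on \emph{all} closed convex state spaces: we describe the diffusion matrices, drifts and jump kernels for which a process exists. Earlier classifications treat special families, such as polyhedra, quadrics and symmetric cones. If the diffusion matrix is invertible at one state, convexity need not be assumed. A closed state space is then the product of a vector space and a generalized paraboloid $\{X\succeq Q(z)\}$ over a Euclidean Jordan algebra.
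\end{abstract}

\section{Introduction}

The slime mold Physarum polycephalum thickens the tubes that carry much flow and lets the others decay. Tero, Kobayashi and Nakagaki~\cite{TKN} modelled this by an electrical network that adapts to its own current. The directed version of the model solves linear programs $\min\{c^Tx:\cA x=b,\ x\ge0\}$ with $c>0$~\cite{JZ,SV}. It reads
\begin{equation}\label{eq:physarum}
\dot x=G(x)\cA^T\bigl(\cA G(x)\cA^T\bigr)^{-1}b-x,
\end{equation}
with the \textbf{conductance} $G(x)=\operatorname{diag}(x_i/c_i)$.

Gao et al.~\cite{GKKMS} carried \eqref{eq:physarum} over to semi-definite programs (SDPs) with a positive definite cost $C$. Their \emph{first ansatz} is $G(X)=\frac12(C^{-1}\otimes X+X\otimes C^{-1})$. They were motivated by the prospect of solving more general convex problems, and they point out that the linear case leaves the conductance undetermined. Two questions result. To which cones does the dynamics extend, and how much freedom is there in the conductance?

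\paragraph{Positive conic programs}
Let $K$ be a \emph{proper} cone, that is, a closed convex cone that has interior points and contains no line. A positive conic program is
\begin{equation}\label{eq:program}
\min\{\ip cx:\cA x=b,\ x\in K\},\qquad c\in\inte K^*.
\end{equation}
The two conductances above share three properties. They are linear in $x$, so that tubes in parallel add up. They are positive semi-definite on $K$. They satisfy $G(x)c=x$, which makes \eqref{eq:physarum} a gradient flow of the cost on the feasible set. We shall see that staying in $K$ forces a fourth property: no current crosses the boundary.

\paragraph{Affine diffusions}
The same conditions, without the normalization, occur in probability. A diffusion is \emph{affine} if its drift and its diffusion matrix $G(x)$ are affine functions of the state. The Cox--Ingersoll--Ross, Heston and Wishart processes are examples. The matrix $G(x)$ must be positive semi-definite, and no noise may cross the boundary of the state space. In fact the first ansatz is, up to a constant, the diffusion matrix of a Wishart process~\cite{Bru}. The two questions above thus become a basic problem about affine processes: which state spaces and which coefficients can occur?

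\paragraph{Related Work}
Convergence of Physarum dynamics is proved for shortest paths in~\cite{BMV} and for linear programs in~\cite{JZ,SV,KKM}. For the first ansatz, \cite{GKKMS} proves that the dynamics stays positive definite when $C^{-1}$ satisfies the constraints, and proves optimality under a further assumption on the equilibria.

Affine processes have been classified one family of state spaces at a time. Duffie, Filipovi\'c and Schachermayer~\cite{DFS} treated $\R_+^m\times\R^n$. Cuchiero et al.\ treated positive semi-definite matrices~\cite{CFMT} and irreducible symmetric cones~\cite{CKMT}, and the latter paper also gives examples on non-symmetric cones. For diffusions, Gouri\'eroux and Sufana~\cite{GS} treated dimension two, and Spreij and Veerman~\cite{SpV} treated polyhedral and quadratic state spaces. Kr\"uhner and Larsson~\cite{KL} showed that compact state spaces allow no diffusion part. The invariance criteria of~\cite{ABI,AJ} test whether given coefficients fit a given set, but do not list the solutions. We know of no classification for general convex sets.

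Our algebraic tools have classical ancestors. The use of the characteristic function of a cone goes back to Koecher and Vinberg; see~\cite{FK}. The products in Section~\ref{sec:recipe} are closely related to the quadratic infinitesimal automorphisms of tube domains. It is known there that these vector fields commute and single out a symmetric part of the domain~\cite{KMO,Nak,Rot,DK}. Section~\ref{sec:recipe} is a self-contained real version of that theory for positive products, and we claim no novelty for the appearance of the Jordan identity. Casalis~\cite{Cas} characterized symmetric cones in a similar spirit, through exponential families with homogeneous quadratic variance.

\paragraph{Our contribution}
We give a recipe that produces every linear, positive and tangent conductance on every proper cone. For optimization, it shows that symmetric cones are exactly the domain of \eqref{eq:physarum} with a linear normalized conductance, and that the first ansatz is the only such conductance that works for SDPs. For probability, it yields necessary and sufficient conditions for the existence of an affine jump-diffusion with integrable large jumps on an arbitrary closed convex set. It also yields the list of all closed state spaces, convex or not, on which the diffusion matrix can be invertible at some point.

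Our convergence result does not cover infeasible starts or an exceptional null set of right-hand sides. Our probabilistic results concern existence, and we do not discuss uniqueness in law.

\paragraph{Organization of the paper}
Section~\ref{sec:overview} describes the recipe and the main results. Section~\ref{sec:recipe} proves that the recipe is correct and complete. Section~\ref{sec:physarum} treats soundness and convergence of the Physarum dynamics, and adds a lower bound for smooth nonlinear conductances. Section~\ref{sec:affine} classifies affine jump-diffusions.

\section{Overview}\label{sec:overview}

All vector spaces are real and finite-dimensional, and $\Tr$ denotes the trace of a linear operator. A conductance on $V$ assigns to each point $x$ a symmetric map $G(x):V^*\to V$. We write $G_x(u,v)=\ip v{G(x)u}$. Let $D\subseteq V$ be closed and convex with non-empty interior. A covector $u$ is a \emph{normal} at $x\in D$ if $\ip u{y-x}\ge0$ for all $y\in D$. We call $G$ \textbf{admissible} on $D$ if, for all $x\in D$,
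\begin{itemize}
\item[(P)] $G(x)\succeq0$, and
\item[(T)] $G(x)u=0$ for every normal $u$ at $x$.
\end{itemize}
We use Bony's theorem~\cite{Bony}: a locally Lipschitz vector field preserves a closed set if it is orthogonal to $y-x$ at $x$ whenever $x$ is a point of the set nearest to $y$. Hence, for locally Lipschitz $G$, condition (T) holds if and only if every flow $\dot x=G(x)v$, with $v\in V^*$ fixed, preserves $D$.

We also use standard facts on Euclidean Jordan algebras~\cite[Ch.~III--V]{FK}. Such an algebra $J$ has a product $\circ$, a unit $e$, a trace $\tr$, a determinant, and the associative inner product $\ip aX=\tr(a\circ X)$. Its cone of squares $J_+$ is self-dual. The flows $\dot X=a\circ X$ preserve $J_+$ and generate a group that is transitive on $\inte J_+$. Every element is a real combination of orthogonal primitive idempotents, with non-negative coefficients if it lies in $J_+$. A primitive idempotent has trace $1$, and multiplication by it has the simple eigenvalue $1$, the other eigenvalues being $0$ or $\frac12$. The cones $J_+$ are the \emph{symmetric} cones. They are the products of Lorentz cones, cones of positive semi-definite real, complex or quaternionic matrices, and copies of one exceptional cone of dimension $27$.

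\paragraph{A general recipe for linear conductances}
The ingredients are:
\begin{enumerate}
\item a Euclidean Jordan algebra $J$;
\item a space $W$ and a linear map $\rho:J\to\operatorname{End}(W)$ with $\rho(e)=I$ and $\rho(a^2)=\rho(a)^2$;
\item an arbitrary proper cone $K_0$ in a space $V_0$;
\item symmetric bilinear forms $\Sigma_\sigma$ on $W$, linear in $\sigma\in V_0$ and positive definite for $\sigma\in\inte K_0$, such that $\Sigma_\sigma(\rho(a)w,w')=\Sigma_\sigma(w,\rho(a)w')$.
\end{enumerate}
Each space may be zero, and $V_0=0$ forces $W=0$. Points $x=(X,Y,\sigma)\in J\times W^*\times V_0$ are paired with covectors $u=(a,w,n)\in J\times W\times V_0^*$ by $\ip ux=\ip aX+2\ip wY+\ip n\sigma$. Put
\[
\ell_{a,v}=\bigl(a,\ \rho(a)v,\ \sigma\mapsto\Sigma_\sigma(v,\rho(a)v)\bigr).
\]
The recipe returns the pair
\begin{align}
K&=\{x:\ \sigma\in K_0,\ \ip{\ell_{a,v}}x\ge0\text{ for all }a\in J_+,\ v\in W\},\label{eq:modelK}\\
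G_x(u,u)&=\ip{a^2}X+2\ip{\rho(a)w}Y+\Sigma_\sigma(w,w).\label{eq:modelG}
\end{align}
For example, let $J$ be the symmetric $r\times r$ matrices, $W=\R^{r\times s}$, $\rho(a)w=aw$ and $\Sigma_\sigma(w,w)=\tr(wM(\sigma)w^T)$. Then
\[
K=\left\{(X,Y,\sigma):\ \sigma\in K_0,\ \begin{pmatrix}X&Y\\Y^T&M(\sigma)\end{pmatrix}\succeq0\right\},
\]
and $G$ is the first ansatz for this block matrix, with $C^{-1}$ replaced by $\operatorname{diag}(I,0)$.

\begin{theorem}\label{thm:normal}
A linear conductance $G$ is admissible on a proper cone $K$ if and only if $(K,G)$ is linearly isomorphic to a pair given by the recipe. If, in addition, the maps $G(x)$ have no common kernel, then $W=V_0=0$, so that $K=J_+$ and $G(X)a=a\circ X$.
\end{theorem}

Corollary~\ref{cor:convex} extends this to affine conductances on closed convex sets. Modulo the lines in the set, these are the slices $\{\ip n\sigma=1\}$ of the recipe.

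\paragraph{Physarum dynamics}
The normalization $G(x)c=x$ excludes a common kernel, and we obtain the following answer to the two questions of the introduction.

\begin{theorem}[Informal]\label{thm:physarum-informal}
Let $G$ be linear and positive semi-definite on a proper cone $K$, with $G(x)c=x$. The dynamics \eqref{eq:physarum} stays in $\inte K$ from strictly feasible starts, for every $\cA$ and almost every $b$, if and only if $K$ is symmetric and $G$ is the Jordan multiplication with unit $c$. In that case the cost converges to the optimum for almost every $b$.
\end{theorem}

The formal statement is Theorem~\ref{thm:physarum}. Theorem~\ref{thm:slow} shows that the obstruction persists for nonlinear conductances that are $C^2$ up to the boundary. Near a sharp optimum with a non-symmetric tangent cone, they can need time $\Omega(1/\varepsilon)$ to halve a gap of size $\varepsilon$.

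\paragraph{Affine jump-diffusions}
The recipe also determines how strongly the drift must push inward to keep a process in its state space.

\begin{theorem}[Informal]\label{thm:affine-informal}
Affine coefficients with integrable large jumps define a process on a closed convex set if and only if the following hold. Modulo lines, the set and the diffusion matrix are a slice of the recipe. The jumps lie in the recession cone. In every normal direction the drift, net of the jump compensator, dominates an explicit constant vector $\mu_0$.
\end{theorem}

The formal statement is Theorem~\ref{thm:affine}. Theorem~\ref{thm:nonconvex} treats state spaces that are not assumed to be convex.

\section{A General Recipe for Linear Conductances}\label{sec:recipe}

A linear conductance is the same thing as a commutative bilinear product on $U=V^*$, by
\[
\ip{uv}x=G_x(u,v).
\]
Write $L_vu=vu$. The flow $\dot x=G(x)v$ is the transpose of $e^{tL_v}$. Let $\Omega=K^*$, and let $\g$ be the Lie algebra of the closed group of linear automorphisms of $\Omega$. Then $G$ is admissible on $K$ if and only if
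\begin{equation}\label{eq:axioms}
u^2\in\Omega\quad\text{and}\quad L_u\in\g\qquad\text{for all }u\in U.
\end{equation}

\subsection{Admissibility of the Recipe}

\begin{lemma}\label{lem:model}
The cone \eqref{eq:modelK} is proper, and the conductance \eqref{eq:modelG} is admissible on it.
\end{lemma}

\begin{proof}
Define $Q_\sigma(z)\in J$ by $\ip a{Q_\sigma(z)}=\Sigma_\sigma(z,\rho(a)z)$. A point with $\sigma\in\inte K_0$ can be written uniquely as $x=(S+Q_\sigma(z),\,\Sigma_\sigma(z,\cdot),\,\sigma)$ with $S\in J$ and $z\in W$. In these coordinates,
\begin{align}
\ip ux&=\ip aS+\Sigma_\sigma(z,\rho(a)z)+2\Sigma_\sigma(w,z)+\ip n\sigma,\label{eq:schur1}\\
G_x(u,u)&=\ip{a^2}S+\Sigma_\sigma\bigl(\rho(a)z+w,\ \rho(a)z+w\bigr).\label{eq:schur2}
\end{align}
In particular $\ip{\ell_{a,v}}x=\ip aS+\Sigma_\sigma(z+v,\rho(a)(z+v))$. For $a\in J_+$ the last term is non-negative, because $\rho(a)$ is the square of a self-adjoint map, and it vanishes at $v=-z$. So $x\in K$ if and only if $S\in J_+$. Hence the closed convex cone $K$ has interior points, and its points with $\sigma\in\inte K_0$ are dense in it. If $\pm x\in K$, then successively $\sigma=0$, $X=0$ and $Y=0$. Thus $K$ is proper.

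Condition (P) follows from \eqref{eq:schur2}. Differentiating \eqref{eq:schur1} and comparing with the polarization of \eqref{eq:schur2} shows that the flow $\dot x=G(x)u$ is
\begin{equation}\label{eq:flow}
\dot S=a\circ S,\qquad \dot z=\tfrac12(\rho(a)z+w),\qquad\dot\sigma=0 .
\end{equation}
It preserves the condition $S\in J_+$, and by density it preserves $K$.
\end{proof}

The product belonging to \eqref{eq:modelG} is given by $(a,w,n)^2=(a^2,\rho(a)w,\sigma\mapsto\Sigma_\sigma(w,w))$. We call $q=\ell_{a,v}$ an \emph{atom} if $a$ is a primitive idempotent. We define the \emph{minimal drift} $\mu_0\in V$ by
\begin{equation}\label{eq:mu0}
\ip u{\mu_0}=\tfrac12\bigl(\Tr L_u-\tr a\bigr),\qquad u=(a,w,n).
\end{equation}

\begin{lemma}\label{lem:atoms}
For a pair given by the recipe, the following hold.
\begin{enumerate}
\item Every $u\in K^*$ has the form $n'+\sum_i\lambda_iq_i$, with $n'\in K^*$, $n'^2=0$, $\lambda_i>0$ and atoms $q_i$.
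\item An atom $q$ is an idempotent in $K^*$. The eigenvalue $1$ of $L_q$ is simple, and the other eigenvalues are $0$ or $\frac12$. If $d_q$ is the multiplicity of $\frac12$, then $\ip q{\mu_0}=d_q/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u=(a,w,n)\in K^*$. The expression \eqref{eq:schur1} is non-negative for all $S\in J_+$ and all $z$. Hence $a\in J_+$, and $w$ is $\Sigma_\sigma$-orthogonal to $\ker\rho(a)$. So $w=\rho(a)v$ for some $v$. Taking $S=0$ and $z=-v$ shows that $n'=u-\ell_{a,v}$, which lies in $V_0^*$, is non-negative on $K_0$. The spectral decomposition of $a$ gives the first claim.

The product formula gives $\ell_{a,v}^2=\ell_{a^2,v}$. It also shows that $L_u$ is block triangular, the diagonal blocks being multiplication by $a$ in $J$, the map $\frac12\rho(a)$, and $0$. If $a$ is a primitive idempotent, then $\rho(a)$ is a projection and $\tr a=1$. This gives the second claim.
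\end{proof}

\subsection{The Jordan Identity}

For $u\in\inte\Omega$ let
\[
F(u)=\ln\int_{\Omega^*}e^{-\ip ux}\,dx,\qquad H(u)=\nabla^2F(u).
\]
The Hessian $H(u)$ is the covariance of a probability density, so it is positive definite. For the semi-definite cone, $H(u)^{-1}$ is a multiple of $u\otimes u$, which is the \emph{second} ansatz of~\cite{GKKMS}. The next lemma uses it to control all linear conductances. Positivity is not needed here.

\begin{lemma}\label{lem:jordan}
Let $\Omega\subseteq U$ be a proper cone, and let $U$ carry a commutative product with $L_v\in\g$ for all $v$.
\begin{enumerate}
\item The vector $H(u)u^2$ does not depend on $u\in\inte\Omega$.
\item $U$ is a Jordan algebra, that is, $L_uL_{u^2}=L_{u^2}L_u$ for all $u$.
\item If $U$ has no non-zero idempotent, then the product is zero.
\end{enumerate}
\end{lemma}

\begin{proof}
1. A change of variables gives $F(e^{tL_v}u)=F(u)-t\Tr L_v$. Hence $dF(u)[vu]=-\Tr L_v$. Differentiating with respect to $u$ in the direction $h$ gives
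\begin{equation}\label{eq:selfadj}
H(u)[h,vu]=-dF(u)[vh].
\end{equation}
For $v=u$ we obtain $H(u)[h,u^2]=-dF(u)[hu]=\Tr L_h$, which does not depend on $u$.

2. By the first part, the local diffeomorphism $u\mapsto dF(u)$ turns the vector field $u\mapsto u^2$ into a constant field. This applies to every product that satisfies the hypothesis. So any two of the resulting quadratic vector fields commute on $\inte\Omega$, and hence on $U$.

Fix $v$ and consider the second product $a*b=(va)b+a(vb)-v(ab)$. Its multiplication operators $L_{va}+[L_a,L_v]$ lie in $\g$. The vanishing of the Lie bracket reads $u(u*u)=u*u^2$. As $v$ is arbitrary, this is the operator identity
\begin{equation}\label{eq:id1}
2L_u^3+L_{u^3}=L_{u^2}L_u+2L_uL_{u^2}.
\end{equation}
Applying it to $u$ gives $u\,u^3=u^2u^2$. Differentiating this last identity with respect to $u$ gives
\begin{equation}\label{eq:id2}
2L_u^3+L_{u^3}=4L_{u^2}L_u-L_uL_{u^2}.
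\end{equation}
Subtracting \eqref{eq:id1} from \eqref{eq:id2} proves the claim.

3. Let $u\in\inte\Omega$. Jordan algebras are power-associative, so the powers of $u$ span a finite-dimensional associative algebra. This algebra has no non-zero idempotent and is therefore nilpotent. Thus $L_u^ku=0$ for some $k\geq 1$. The right side of \eqref{eq:selfadj} is symmetric in $v$ and $h$, so $L_u$ is self-adjoint for $H(u)$. It follows that $u^2=L_uu=0$. Since $\inte\Omega$ is open, the product vanishes.
\end{proof}

\subsection{Completeness of the Recipe}

We now assume \eqref{eq:axioms}. We recall the Peirce decomposition in a Jordan algebra~\cite[Ch.~III]{Jac}. If $q$ is an idempotent, then $U$ is the direct sum of the eigenspaces $U_1(q)$, $U_{1/2}(q)$ and $U_0(q)$ of $L_q$. The spaces $U_1$ and $U_0$ are subalgebras, and
\[
U_1U_0=0,\qquad (U_1+U_0)U_{1/2}\subseteq U_{1/2},\qquad U_{1/2}U_{1/2}\subseteq U_1+U_0.
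\]
The projections onto $U_0$ and $U_1$ are $\pi_0=\lim_{t\to\infty}e^{-tL_q}$ and $\pi_1=\lim_{t\to\infty}e^{t(L_q-I)}$. Hence both map $\Omega$ into itself.

Let $N=\{u:u^2=0\}$. By (P), $u^2=0$ implies $G(x)u=0$ for all $x\in K$, and so for all $x\in V$. Thus $N$ is the common kernel of the maps $G(x)$. In particular $NU=0$, and $N\subseteq U_0(q)$ for every idempotent $q$.

\begin{lemma}\label{lem:half}
Let $q$ be an idempotent and $w\in U_{1/2}(q)$. If $\pi_0(w^2)\in N$, then $w^2\in N$. If $\pi_0(w^2)=0$, then $w=0$.
\end{lemma}

\begin{proof}
The Jordan identity $w(w^2q)=w^2(wq)$ says that $w\,\pi_1(w^2)=\frac12w^3$. Hence also $w\,\pi_0(w^2)=\frac12w^3$. If $\pi_0(w^2)\in N$, then $w^3=0$, and so $(w^2)^2=w\,w^3=0$. If $\pi_0(w^2)=0$, then $w^2\in N\subseteq U_0(q)$ gives $w^2=0$. Thus $w\in N\cap U_{1/2}(q)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
One direction is Lemma~\ref{lem:model}. For the other, choose an idempotent $e$, possibly zero, that maximizes $\Tr L_e$. This is possible because these traces take finitely many values. Put $J=U_1(e)$ and $W=U_{1/2}(e)$.

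\emph{The space $U_0(e)$ equals $N$.} If $f\in U_0(e)$ were a non-zero idempotent, then $e+f$ would be an idempotent with $\Tr L_{e+f}\ge\Tr L_e+1$. So there is none. The cone $\Omega\cap U_0(e)=\pi_0\Omega$ is proper in $U_0(e)$, since it is both a section and a projection of $\Omega$. It is preserved by $e^{tL_v}$ for $v\in U_0(e)$. Lemma~\ref{lem:jordan}(3), applied to this subalgebra, gives $U_0(e)\subseteq N$, and hence equality. Lemma~\ref{lem:half} now gives $WW\subseteq N$.

\emph{The product.} The algebra $J$ has the unit $e$. If $a^2+b^2=0$ in $J$, then $a^2=b^2=0$ because $\Omega$ contains no line, and so $a,b\in N\cap J=0$. Thus $J$ is formally real, and hence Euclidean~\cite[Ch.~VIII]{FK}. Put $\rho(a)w=2aw$ for $a\in J$ and $w\in W$. The polarized Jordan identity
\[
[L_a,L_{ew}]+[L_e,L_{wa}]+[L_w,L_{ae}]=0
\]
reduces to $[L_a,L_w]=2[L_e,L_{aw}]$. Applied to $a$, it gives $a^2w=2a(aw)$, that is, $\rho(a^2)=\rho(a)^2$. Applied to $w'\in W$, it gives $w(aw')=(aw)w'$.

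For $x\in V$ define $X\in J$, $Y\in W^*$ and $\sigma\in V_0=N^*$ by
\[
\ip{a+w+n}x=\ip aX+2\ip wY+\ip n\sigma,
\]
and set $\Sigma_\sigma(w,w')=\ip{ww'}\sigma$. Then $\rho(a)$ is self-adjoint for $\Sigma_\sigma$. Since $(a+w+n)^2=a^2+\rho(a)w+w^2$, the conductance is \eqref{eq:modelG}.

\emph{The cone.} The transposes of $\pi_1$ and $\pi_0$ map $K$ onto proper cones $K_1\subseteq J$ and $K_0\subseteq V_0$ that are contained in $K$. Therefore $K\cap\{Y=0\}=K_1\times K_0$. For $w\ne0$, the functional $w^2\in N$ is non-zero and non-negative on $K_0$. Hence $\Sigma_\sigma$ is positive definite for $\sigma\in\inte K_0$, and we have all ingredients of the recipe. By (P), $K_1\subseteq J_+$. The cone $K_1$ has interior points and is preserved by the flows $\dot X=a\circ X$, so $K_1=J_+$.

Let $K'$ be the cone \eqref{eq:modelK} for these ingredients. Its section $\{Y=0\}$ is also $J_+\times K_0$. Both $K$ and $K'$ are preserved by the flows \eqref{eq:flow} with $u=(0,w,0)$. These flows move any point with $\sigma\in\inte K_0$ into $\{Y=0\}$. So $K$ and $K'$ agree over $\inte K_0$, and by density $K=K'$.

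Finally, if there is no common kernel, then $N=0$, and so $V_0=W=0$.
\end{proof}

\subsection{Extension to Convex Sets}\label{sec:convex}

Let $D\subseteq V$ be closed and convex with non-empty interior, and let $E$ be the space of directions of lines in $D$. Let $G$ be affine and satisfy (P). A non-negative affine function on a line is constant, so $G$ is constant along $E$. Restricting $G_x$ to $E^\perp$ gives a conductance $\bar G$ on $\bar D=D/E$.

Let $\hat U$ be the space of affine functions on $V$, and write $u'$ for the linear part of $u\in\hat U$. Let $U\subseteq\hat U$ consist of the functions that are constant along $E$. Let $\Omega\subseteq U$ consist of those that are non-negative on $D$. The formula
\begin{equation}\label{eq:carre}
(uv)(x)=G_x(u',v')
\end{equation}
defines a commutative product on $\hat U$ with values in $U$.

\begin{corollary}\label{cor:convex}
An affine conductance $G$ satisfying (P) is admissible on $D$ if and only if $(\bar D,\bar G)$ is affinely isomorphic to the slice $\{\ip n\sigma=1\}$ of a pair given by the recipe, for some non-zero $n\in K_0^*$. In that case $U$, $\Omega$ and \eqref{eq:carre} are identified with the covectors, the dual cone and the product of the recipe.
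\end{corollary}

\begin{proof}
The cone $\Omega$ is proper in $U$, because $\bar D$ has interior points and contains no line. The set $\bar D$ is the slice of $\Omega^*$ on which the constant function $1$ takes the value $1$. Composition with the flow $\dot x=G(x)v'$ acts on affine functions as $e^{tL_v}$. So if $G$ is admissible, then \eqref{eq:axioms} holds on $U$. Theorem~\ref{thm:normal} applies, and $1\in N\cap\Omega$ is the required $n$.

Conversely, the flows \eqref{eq:flow} preserve the slice, so $\bar G$ is admissible. Every normal $u$ of $D$ at $x$ lies in $E^\perp$, and thus $G_x(u,u)=0$. By (P) this gives (T). The last statement holds because the cone over the slice is dense in $K$.
\end{proof}

The functional \eqref{eq:mu0} vanishes on $N$, which contains the constants. So $\mu_0$ is a vector in $V/E$.

\section{Physarum Dynamics on Cones}\label{sec:physarum}

Let $K$ be a proper cone and $c\in\inte K^*$. Let $G$ be linear and satisfy (P) and $G(x)c=x$. If $G(x)u=0$ at an interior point, then the non-negative linear function $y\mapsto G_y(u,u)$ vanishes on all of $K$. It follows that $\ip uy=G_y(u,c)=0$ on $K$, so $u=0$. Hence $G\succ0$ on $\inte K$, and \eqref{eq:physarum} is defined there for every surjective $\cA:V\to\R^m$.

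We call the dynamics \emph{sound} for $(\cA,b)$ if every solution with $x(0)\in\inte K$ and $\cA x(0)=b$ stays in $\inte K$ for all $t\ge0$.

\begin{theorem}\label{thm:physarum}
For $K$, $c$ and $G$ as above, the following are equivalent.
\begin{enumerate}
\item For every non-zero $\cA:V\to\R$, the dynamics is sound for almost every $b$.
\item $V$ can be identified with a Euclidean Jordan algebra so that $K=J_+$, $c=e$ and $G(x)a=a\circ x$.
\item For every surjective $\cA:V\to\R^m$ and almost every $b$, the dynamics is sound, and from every strictly feasible start $\ip c{x(t)}$ converges to the optimal value of \eqref{eq:program}.
\end{enumerate}
For a symmetric cone $K$ and any $c\in\inte K^*$, exactly one such $G$ has these properties. For the semi-definite cone it is the first ansatz of~\cite{GKKMS}.
\end{theorem}

Statement 3 clearly implies statement 1. We prove the other claims in the next two subsections.

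\subsection{Soundness Forces the Conductance}

\begin{proof}[Proof that 1 implies 2, and of uniqueness]
Suppose that (T) fails. Then there are $x_0\in K$ and $u\in K^*$ with $\ip u{x_0}=0$ and $\gamma=G_{x_0}(u,u)>0$. Here $x_0\neq0$, so $\kappa=\ip c{x_0}=G_{x_0}(c,c)$ is positive. Also $G_{x_0}(u,c)=\ip u{x_0}=0$. Put $a=c-u$, so that $G_{x_0}(a,a)=\kappa+\gamma$. The vector field
\[
v(x)=\frac{\ip ax}{G_x(a,a)}\,G(x)a-x
\]
is smooth near $x_0$ and conserves $\ip ax$. Its trajectories in $\inte K$ therefore solve \eqref{eq:physarum} for the single constraint $\ip ax=b$, with $b=\ip a{x(0)}$. We have
\[
\ip u{v(x_0)}=-\frac{\kappa\gamma}{\kappa+\gamma}<0 .
\]
So all trajectories that start near $x_0$ leave $K$. The interior starting points near $x_0$ account for an open set of values $b$, which contradicts statement 1.

Thus $G$ is admissible. It has no common kernel, so Theorem~\ref{thm:normal} gives $K=J_+$ and $G(x)a=a\circ x$. The condition $G(x)c=x$ gives $c=e$.

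For uniqueness, note that $c^2=c$. Lemma~\ref{lem:jordan}(1) gives
\[
u^2=H(u)^{-1}H(c)\,c\qquad(u\in\inte K^*),
\]
so $K$ and $c$ determine the product. Existence for every $c$ follows from the homogeneity of symmetric cones. The first ansatz $G(X)B=\frac12(C^{-1}BX+XBC^{-1})$ satisfies (P) and $G(X)C=X$. It satisfies (T) because a normal $B$ at $X$ has $BX=0$. So it is the unique choice for SDPs.
\end{proof}

For example, no such dynamics is sound on a non-simplicial polyhedral cone or on the exponential cone.

\subsection{Convergence on Symmetric Cones}

The proof combines generic non-degeneracy, as in~\cite{AHO}, with the $\ln\det$ work function of~\cite{GKKMS}. Its last step adapts a familiar argument for linear programs (see, e.g.,~\cite{KKM}): a violated dual constraint makes the trajectory grow without bound.

\begin{proof}[Proof that 2 implies 3]
We first observe that a differentiable curve in $K$, defined on an open interval, satisfies
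\begin{equation}\label{eq:tangent}
\dot x\in\operatorname{range}G(x).
\end{equation}
Indeed, let $G(x)a=0$, and write $a=\sum\lambda_iq_i$ with orthogonal idempotents $q_i$ and $\lambda_i\ne0$. Then $\sum\lambda_i^2\ip{q_i}x=0$. So each $\ip{q_i}\cdot$ attains its minimum over $K$ at $x$, and $\ip a{\dot x}=0$.

\emph{Choice of $b$.} We use basic semialgebraic geometry~\cite{BCR}. Partition $K$ into finitely many smooth manifolds. By Sard's theorem, almost every $b$ is a regular value of $\cA$ on each of them. For such $b$, \eqref{eq:tangent} shows that $\cA G(x)\cA^T$ is invertible at every feasible $x$, including those on the boundary.

Next, partition the semialgebraic set
\[
\mathcal E=\{(x,p)\in K\times\R^m:\ G(x)(\cA^Tp-c)=0\}
\]
into smooth semialgebraic manifolds. On each of them, \eqref{eq:tangent} gives $\sum_ip_i\,d(\cA x)_i=d\ip cx$. Hence $\sum_idp_i\wedge d(\cA x)_i=0$. The differential of $(x,p)\mapsto(\cA x,p)$ thus has an isotropic image in $\R^{2m}$, and so it has rank at most $m$. The image of $\mathcal E$ therefore has dimension at most $m$. It follows that for almost every $b$, only finitely many $p$ occur in pairs $(x,p)\in\mathcal E$ with $\cA x=b$. Fix $b$ with both properties.

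\emph{Soundness.} Put $p(x)=(\cA G(x)\cA^T)^{-1}b$ and $s(x)=\cA^Tp(x)-c$. The dynamics is $\dot x=s(x)\circ x$. It satisfies $\cA\dot x=b-\cA x$, so it preserves $\cA x=b$, and therefore
\[
\frac d{dt}\ip cx=-\ip s{\dot x}=-G_x(s,s)\le0 .
\]
As long as it is in $K$, the trajectory lies in a compact feasible set, on which $s$ is continuous and bounded. Every solution of the linear equation
\begin{equation}\label{eq:linear}
\dot y=s(x(t))\circ y
\end{equation}
satisfies $\frac d{dt}\ln\det y=\ip{y^{-1}}{s\circ y}=\tr s$ while it is in $\inte K$. So it cannot reach the boundary in finite time. The case $y=x$ gives soundness.

\emph{Optimality.} By LaSalle's principle, $G(x)s(x)=0$ on the limit set of the trajectory. This set is connected, and $p$ takes finitely many values on it. Hence $p(x(t))$ converges to some $p^*$, and $s(x(t))$ converges to $s^*=\cA^Tp^*-c$.

Every solution of \eqref{eq:linear} is bounded. Indeed, $\lambda x(0)\pm y(0)\in\inte K$ for large $\lambda$, and so $\lambda x(t)\pm y(t)\in K$ for all $t$. Suppose that the symmetric operator $L_{s^*}$ has a positive eigenvalue. Let $\alpha$ be the smallest one, and let $\Pi$ project onto the sum of the positive eigenspaces. Put $\phi(y)=|\Pi y|^2-|y-\Pi y|^2$. For large $t$ we have $\|L_{s(x(t))}-L_{s^*}\|\le\alpha/4$. Then, whenever $\phi(y)>0$,
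\[
\frac d{dt}\phi(y)\ge2\alpha|\Pi y|^2-\frac\alpha2|y|^2\ge\alpha|\Pi y|^2\ge\alpha\phi(y).
\]
This produces an unbounded solution, a contradiction.

Hence $-s^*\in J_+$, which means that $p^*$ is dual feasible. At a limit point $x$ we have $\ip{s^*}x=G_x(s^*,c)=0$, that is, $\ip cx=b^Tp^*$. Weak duality finishes the proof.
\end{proof}

\subsection{Extension to Nonlinear Conductances}

On a symmetric cone without constraints, the flow $\dot x=-G(x)c=-x$ halves the cost in time $\ln2$. No smooth conductance achieves a bounded halving time at a non-symmetric corner.

\begin{theorem}\label{thm:slow}
Let $D$ be closed and convex with non-empty interior. Let $G$ be admissible on $D$ and $C^2$ in a neighborhood of $D$. Suppose that $x^*\in D$ satisfies $\ip c{x-x^*}\ge\kappa|x-x^*|$ on $D$ for some $\kappa>0$, and that the tangent cone of $D$ at $x^*$ is not symmetric. Then there is $\gamma>0$ with the following property. For every small $\varepsilon>0$, some solution of $\dot x=-G(x)c$ starts in $\inte D$ with gap $\ip c{x(0)-x^*}=\varepsilon$ and has gap at least $\varepsilon/2$ until time $\gamma/\varepsilon$.
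\end{theorem}

\begin{proof}
Let $x^*=0$. The tangent cone $K$ is proper, and $c\in\inte K^*$. The normals at $0$ span $V^*$, so $G(0)=0$. Hence $G(x)=G_1(x)+O(|x|^2)$ with $G_1$ linear, and $G_1$ satisfies (P) on $K$. Each flow $\dot x=G(x)v$ fixes $0$ and preserves $D$. Its derivative at $0$, which is the flow $\dot x=G_1(x)v$, therefore preserves $K$. So $G_1$ is admissible on $K$.

By Theorem~\ref{thm:normal}, there is $n\ne0$ with $G_1(x)n=0$ for all $x$. Choose its sign and scale so that $\max\{\ip ny:y\in K,\ \ip cy=1\}=1$. Pick $y\in\inte K$ with $\ip cy=1$ and $\ip ny\ge\frac34$. For small $\varepsilon$ the point $x(0)=\varepsilon y$ lies in $\inte D$. The cost does not increase, so $|x(t)|\le\varepsilon/\kappa$, and $\frac d{dt}\ip nx=-G_x(n,c)=O(\varepsilon^2)$. Hence $\ip c{x(t)}\ge\ip n{x(t)}\ge\frac34\varepsilon-O(\varepsilon^2t)$.
\end{proof}

\begin{remark}
Smoothness at $x^*$ is essential. On any proper cone, the Lipschitz conductance $xx^T/\ip cx$ is admissible and gives $\dot x=-x$.
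\end{remark}

\section{Affine Jump-Diffusions}\label{sec:affine}

Let $D\subseteq V=\R^d$ be a closed set whose affine hull is $V$. An \emph{affine triplet} on $D$ consists of an affine drift $\mu:V\to V$, an affine conductance $G$, and a kernel $\nu(x,\cdot)=\nu_0+\sum_ix_i\nu_i$. The $\nu_i$ are signed Radon measures on $V\setminus\{0\}$ with
\[
\int\min(|\xi|^2,|\xi|)\,|\nu_i|(d\xi)<\infty,
\]
and we require $G(x)\succeq0$ and $\nu(x,\cdot)\ge0$ for $x\in D$. The generator is
\[
\cL f(x)=\tfrac12\Tr\bigl(G(x)\nabla^2f(x)\bigr)+\ip{df(x)}{\mu(x)}+\int\bigl(f(x+\xi)-f(x)-\ip{df(x)}\xi\bigr)\nu(x,d\xi).
\]
We call the triplet \textbf{realizable} on $D$ if, from every starting point in $D$, there is a c\`adl\`ag $D$-valued process $Z$ such that $f(Z_t)-\int_0^t\cL f(Z_s)\,ds$ is a local martingale for all $f\in C_c^\infty(V)$. Affine diffusions are the case $\nu=0$.

\begin{theorem}\label{thm:affine}
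Let $D$ be closed and convex with non-empty interior. An affine triplet on $D$ is realizable if and only if the following hold.
\begin{enumerate}[(a)]
\item The pair $(\bar D,\bar G)$ is a slice of the recipe, as in Corollary~\ref{cor:convex}.
\item For every $x\in D$, the measure $\nu(x,\cdot)$ is carried by the recession cone of $D$.
\item For every $x\in D$ and every normal $u$ at $x$, with $\mu_0$ as in \eqref{eq:mu0},
\[
\ip u{\mu(x)-\mu_0}\ \ge\ \int\ip u\xi\,\nu(x,d\xi).
\]
\end{enumerate}
\end{theorem}

If $J$ is simple, of rank $r$ and with Peirce constant $\delta$, then
\[
\mu_0=\Bigl(\tfrac14\bigl(\delta(r-1)+\tfrac{\dim W}r\bigr)e,\ 0,\ 0\Bigr).
\]
For real symmetric matrices and $W=0$ this is $\frac{r-1}4I$. The usual Wishart process has diffusion matrix $4G$, so we recover the threshold $r-1$ of~\cite{Bru,CFMT}. On $\R_+^m\times\R^n$ we have $\mu_0=0$, as in~\cite{DFS}. In general, $\mu_0$ takes the place of the state-dependent drift correction in~\cite{ABI,AJ}.

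Both directions of the proof go through the \emph{minimum principle}:
\begin{equation}\label{eq:min}
\cL f(x)\ge0\quad\text{whenever $f\in C_c^\infty(V)$ attains its minimum over $D$ at $x$.}
\end{equation}

\subsection{Necessity of the Conditions}

The following lemma is a standard consequence of the minimum principle; compare~\cite{AJ}. It does not need convexity.

\begin{lemma}\label{lem:boundary}
Let an affine triplet be realizable on a closed set $D$, and let $x\in D$. Then $\nu(x,\cdot)$ is carried by $D-x$. If $g$ is smooth and non-negative on $D$, with $g(x)=0$ and $u=dg(x)$, then $G(x)u=0$ and
\[
\tfrac12\Tr\bigl(G(x)\nabla^2g(x)\bigr)+\ip u{\mu(x)}\ge\int\ip u\xi\,\nu(x,d\xi),
\]
where the integral converges absolutely.
\end{lemma}

\begin{proof}
Let $f$ be as in \eqref{eq:min}, start $Z$ at $x$, and let $T$ be the exit time from a ball around $x$. Then $0\le\mathbb E\int_0^{t\wedge T}\cL f(Z_s)\,ds$. Dividing by $t$ and letting $t\to0$ gives \eqref{eq:min}. Applying \eqref{eq:min} to functions $f\le0$ supported outside $D$ gives the first claim.

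After multiplying by a cutoff we may assume $g\in C_c^\infty(V)$. The function $g_k=(1-e^{-kg})/k$ also attains its minimum over $D$ at $x$. Hence
\[
0\le\cL g_k(x)=\cL g(x)-\frac k2G_x(u,u)-\int(g-g_k)(x+\xi)\,\nu(x,d\xi).
\]
On $D$, the functions $g-g_k$ are non-negative and increase to $g$ as $k\to\infty$. It follows that $G_x(u,u)=0$ and $\int g(x+\xi)\,\nu(x,d\xi)\le\cL g(x)<\infty$. Inserting the definition of $\cL g(x)$ gives the stated inequality.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:affine}]
Lemma~\ref{lem:boundary} with affine $g$ gives (T), so (a) follows from Corollary~\ref{cor:convex}.

Let $\xi$ lie in the support of $\nu(x,\cdot)$, and let $y\in D$ and $0<\theta<1$. Since $\nu$ is affine and non-negative, $\xi$ also lies in the support of $\nu(\theta x+(1-\theta)y,\cdot)$. Hence $\theta x+(1-\theta)y+\xi\in D$. Letting $\theta\to0$ gives $D+\xi\subseteq D$, which is (b).

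For (c) we use the notation of Section~\ref{sec:convex}. A normal at $x$ is the linear part of a function in $\Omega$ that vanishes at $x$. Decompose this function by Lemma~\ref{lem:atoms}. Each summand lies in $\Omega$ and so vanishes at $x$, and it suffices to treat the summands separately. The vector $\mu_0$ vanishes on the summand in $N$, and for that summand (c) is Lemma~\ref{lem:boundary} with affine $g$. It remains to treat an atom $q$ with $q(x)=0$.

Suppose first that $w\mapsto(w^2)(x)$ is positive definite on $U_{1/2}(q)$. Let $w_1,\dots,w_{d_q}$ be an orthonormal basis for this form. By (T), $w_i(x)=2(qw_i)(x)=0$. Define
\[
a_y=-\sum_iw_i(y)\,w_i\in U,\qquad g(y)=\bigl(e^{L_{a_y}}q\bigr)(y).
\]
Since $e^{L_{a_y}}q\in\Omega$, the smooth function $g$ is non-negative on $D$. Using $a_yq=\frac12a_y$, we find
\[
g(y)=q(y)+\tfrac12a_y(y)+\tfrac14(a_y^2)(x)+O(|y-x|^3)=q(y)-\tfrac14\sum_iw_i(y)^2+O(|y-x|^3).
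\]
So $dg(x)=q'$ and $\frac12\Tr(G(x)\nabla^2g(x))=-d_q/4=-\ip{q'}{\mu_0}$. Lemma~\ref{lem:boundary} gives (c) for $q'$ at $x$.

For the general case, fix $y\in\inte D$, and let $\pi_0$ be the Peirce projection for $q$. The functional $u\mapsto(\pi_0u)(y)$ on $U$ is non-negative on $\Omega$ and maps $1$ to $1$. So it is evaluation at a point $x^\circ\in D$, and $q(x^\circ)=0$. For non-zero $w\in U_{1/2}(q)$, the function $\pi_0(w^2)\in\Omega$ is non-zero by Lemma~\ref{lem:half}. Hence $(w^2)(x^\circ)=(\pi_0(w^2))(y)>0$. The first case therefore applies at $x_\theta=(1-\theta)x+\theta x^\circ$ for $0<\theta<1$. By (b), $\ip{q'}\xi\ge0$ for all jumps $\xi$, so
\[
\ip{q'}{\mu(x_\theta)-\mu_0}\ge\int\ip{q'}\xi\,\nu(x_\theta,d\xi)\ge(1-\theta)\int\ip{q'}\xi\,\nu(x,d\xi).
\]
Letting $\theta\to0$ finishes the proof.
\end{proof}

\subsection{Sufficiency of the Conditions}

We use the following existence theorem~\cite[Ch.~4, Theorems~5.4 and~3.8]{EK}. Let $\cL$ be a densely defined linear operator on $C_0(D)$ that satisfies the positive maximum principle. Suppose that there are functions $f_k$ in its domain with $f_k\to1$ and $\cL f_k\to0$, boundedly and pointwise. Then the martingale problem for $\cL$ has a c\`adl\`ag $D$-valued solution from every starting point.

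\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:affine}]
By (a), $G$ is admissible. We first prove \eqref{eq:min}. Let $f$ attain its minimum over $D$ at $x$, and put $u(y)=\ip{df(x)}{y-x}$. Then $u\in\Omega$, because $D$ is convex. For $v\in\hat U$, the flow of $G(\cdot)v'$ through $x$ stays in $D$ in both time directions. The second derivative of $f$ along it is therefore non-negative:
\begin{equation}\label{eq:second}
\nabla^2f(x)\bigl[G(x)v',G(x)v'\bigr]+\bigl(v(vu)\bigr)(x)\ge0 .
\end{equation}

Let $R=\{v\in\hat U:G(x)v'=0\}$. The form $(v,w)\mapsto(vw)(x)$ is an inner product on $\hat U/R$. Let the $v_i$ represent an orthonormal basis. Then $G(x)=\sum_i(G(x)v_i')(G(x)v_i')^T$, and summing \eqref{eq:second} gives
\[
\Tr\bigl(G(x)\nabla^2f(x)\bigr)\ge-\theta(u),\qquad\text{where }\theta(h)=\sum_i\bigl(v_i(v_ih)\bigr)(x).
\]

We claim that $\theta(u)\le2\ip{u'}{\mu_0}$. Both sides are linear and vanish on $N$. By Lemma~\ref{lem:atoms}, it suffices to consider an atom $q$ with $q(x)=0$. If $v\in R$, the flow of $G(\cdot)v'$ fixes $x$. So $e^{tL_v}q$ lies in $\Omega$ and vanishes at $x$, and by (T) it lies in $R$. Differentiating gives $qv\in R$. Thus $L_q$ preserves $R$, and $\theta(q)$ is its trace on $\hat U/R$. Since $L_q$ maps $\hat U$ into $U$, its non-zero eigenvalues are those of Lemma~\ref{lem:atoms}. The simple eigenvalue $1$ has the eigenvector $q\in R$, so it does not occur on the quotient. Hence $\theta(q)\le d_q/2=2\ip{q'}{\mu_0}$, as claimed.

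By (b), $f(x+\xi)\ge f(x)$ for $\nu(x,\cdot)$-almost all $\xi$. Together with (c), this gives
\[
\cL f(x)\ge\ip{u'}{\mu(x)-\mu_0}-\int\ip{u'}\xi\,\nu(x,d\xi)\ge0 .
\]
So \eqref{eq:min} holds. Applying it to $\pm f$ shows that the restriction of $\cL f$ to $D$ depends only on the restriction of $f$.

It remains to check the behavior at infinity. Below, $C$ denotes constants that do not depend on $x$ or $k$. Fix $\ell\in\inte\Omega$. Every function in $U$ is bounded on $D$ by a multiple of $\ell$. Like $G$, the kernel $\nu$ is constant along $E$, and so
\[
\int\min(|\xi|^2,|\xi|)\,\nu(x,d\xi)\le C\ell(x)\qquad(x\in D).
\]
By (b), jumps do not decrease $\ell$. So if $f$ is supported in the ball of radius $k\ge1$, then $\cL f(x)=0$ unless $\ell(x)\le Ck$. For such $x$ with $|x|>k+1$,
\[
|\cL f(x)|\le\|f\|_\infty\,\nu\bigl(x,\{|\xi|\ge|x|-k\}\bigr)\le\frac{Ck\|f\|_\infty}{|x|-k}.
\]
The function $\cL f$ is continuous by dominated convergence, so $\cL f\in C_0(D)$.

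Finally, let $f$ be supported in the unit ball and equal to $1$ near $0$, and put $f_k=f(\cdot/k)$. The drift and diffusion terms of $\cL f_k(x)$ are at most $C(1+|x|)/k$ in absolute value and vanish for $|x|>k$. The jump term is at most $C\ell(x)/k$ in absolute value and vanishes for $\ell(x)>Ck$. Hence $\cL f_k\to0$ boundedly and pointwise, and the existence theorem applies.
\end{proof}

\subsection{Extension to Non-Convex State Spaces}

\begin{theorem}\label{thm:nonconvex}
Let $D\subseteq V$ be a closed set whose affine hull is $V$.
\begin{enumerate}
\item If an affine triplet is realizable on $D$, then $G$ is admissible on the closed convex hull of $D$, and so Corollary~\ref{cor:convex} describes it.
\item $D$ carries a realizable affine triplet with $G$ invertible at some point of $D$ if and only if $D$ is affinely isomorphic to
\[
\R^k\times\{(X,z)\in J\times W:\ X-Q(z)\in J_+\}.
\]
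Here $J$ is a Euclidean Jordan algebra, $W$ is a Euclidean space, $\rho$ is as in the recipe with all $\rho(a)$ self-adjoint, and $\ip a{Q(z)}=\ip z{\rho(a)z}$. Each of $\R^k$, $J$ and $W$ may be zero.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $x$ be a point of $D$ nearest to $y$. Lemma~\ref{lem:boundary} with $g=|\cdot-y|^2-|x-y|^2$ gives $G(x)(y-x)=0$. By Bony's theorem, the flows $\dot x=G(x)v$ preserve $D$. They consist of affine maps, so they also preserve the closed convex hull $D'$. Condition (P) passes to $D'$ because $G$ is affine.

2. Let $G(x_0)\succ0$ with $x_0\in D$. By (T), $x_0\in\inte D'$. Every interior point of $D'$ is a convex combination of $x_0$, with positive weight, and a point of $D'$. So $G\succ0$ on $\inte D'$. The time-one map of $\dot x=G(x)v$, viewed as a function of $v$, has derivative $G(x)$ at $v=0$. Hence the group generated by the flows has open orbits in $\inte D'$, and by connectedness it has only one. Since $D$ is closed and invariant, $D=D'$.

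Now apply Corollary~\ref{cor:convex}. Since $G(x_0)\succ0$, the space $N$ consists of the constants. So $V_0=\R$, and the slice is $\{\sigma=1\}$. In the coordinates of Lemma~\ref{lem:model}, with the inner product $\Sigma_1$ on $W$, it is the stated paraboloid.

Conversely, take the conductance of this slice together with the identity on $\R^k$. By \eqref{eq:schur2} it is invertible where $X=e$ and $z=0$. With $\mu=\mu_0$ and $\nu=0$, Theorem~\ref{thm:affine} shows that the triplet is realizable.
\end{proof}

\begin{remark}
If $J\ne0$, then $(e,0,0)$ is a recession direction of every slice. So part 1 recovers the theorem of~\cite{KL} that $G=0$ on a compact state space.

The known simple Euclidean Jordan algebras and their representations~\cite{FK,Jac} make part 2 explicit. The state space is a product of factors of four kinds:
\begin{itemize}
\item a line;
\item a set $\{(X,Z):X\succeq ZZ^*\}$ of real, complex or quaternionic matrices, with $X$ Hermitian of size $r\times r$ and $Z$ of size $r\times s$, $s\ge0$;
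\item a set $\{(t,x,z):t-|z|^2\ge|x-(z^TP_iz)_i|\}$, where the $P_i$ are symmetric matrices with $P_iP_j+P_jP_i=2\delta_{ij}I$, and $z$ may be absent;
\item the exceptional symmetric cone of dimension $27$.
\end{itemize}
\end{remark}

\end{document}
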